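# Focused model selection for the area under a quantile regression curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The area under the curve, taken as the average of the regression function over the design, is a standard focus in model selection. For this focus the focused information criterion cannot rank locally misspecified quantile regression models with a free intercept and i.i.d. errors, because they all have the same limiting risk. We break the tie. For smooth, identifiable and possibly nonlinear models with $p\ge 3$ parameters, a smooth error density and a non-lattice design, we determine the mean squared error up to $o(n^{-2})$. It depends on the model and the design only through $p$ and a noncentrality parameter. In median regression with normal errors, the larger of two nested models is better for large $n$ even if the smaller one is true. Averaging two models with different tangent spaces improves on both by an amount of order $n^{-3/2}$.

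Keywords and Phrases: quantile regression, focused information criterion, deficiency, averaged regression quantile

AMS Subject Classification: 62J02, 62F12, 62E20

## 1 Introduction

The focused information criterion (FIC) of Claeskens and Hjort (2003) ranks models by the limiting mean squared error (MSE) with which they estimate one parameter of interest. Behl, Claeskens and Dette (2012) developed it for nonlinear quantile regression. They name two typical targets, the minimum effective dose and the area under the curve (AUC), and they study the first.

The second target is degenerate. Suppose that the errors are i.i.d., that the models have a free intercept, and that the AUC is computed as an average over the design. Then all locally misspecified models have the same limiting MSE. For least squares nothing more can be said, because the fitted values of every such model average to the sample mean. Regression quantiles, however, give different estimates in different models. Which model should be used?

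We answer this question by computing the deficiency in the sense of Hodges and Lehmann (1970). Consider median regression with a symmetric error density $f$, and a model with $p\ge3$ parameters whose misspecification has noncentrality $\lambda$. Under the smoothness, identifiability and non-lattice conditions of Section 3,

$$
\mathrm{MSE}=\frac{1}{4nf(0)^2}\Big\{1+\frac{(\kappa-\frac53)\,p+(\kappa-1)\,\lambda}{n}+o\Big(\frac1n\Big)\Big\},\qquad \kappa=-\frac{f''(0)}{4f(0)^3}. \tag{1.1}
$$

Neither the curvature of the model nor any further feature of the design enters. For normal errors $\kappa=\pi/2<5/3$, so a superfluous parameter *reduces* the MSE.

In linear models our estimator is the averaged regression quantile [see Bassett and Koenker (1982) and Jurečková et al. (2017)]. Jurečková and Picek (2014) proved its first order equivalence to a sample quantile of the errors. Moment expansions are classical for order statistics [David and Johnson (1954)], and Mammen et al. (2013) obtained moment expansions for kernel regression quantiles. For parametric linear regression quantiles, Portnoy (2012) gave a normal approximation with error of nearly the order $n^{-1/2}$, and Franguridi et al. (2020) derived the bias of order $n^{-1}$. The latter authors also explain why formal calculations with generalized functions, as in Lee et al. (2018), miss terms of this order. These results do not determine the variance to the order $n^{-2}$ needed here, and we are not aware of a rigorous expansion to this order for general designs, even in linear models.

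Our proof starts from the finite sample density of Koenker and Bassett (1978) and a local limit argument, as used in linear models by Knight (2008) and Portnoy (2012). The new step is to condition on the shape of the fitted curve and the signs of the residuals. This leaves an explicit one-dimensional density for the AUC and makes a multivariate Edgeworth expansion unnecessary. A censoring argument deals with the lack of convexity.

Section 2 introduces the terminology. Section 3 gives the expansion for every quantile level, and shows that averaging over models gains more than any choice of a single model. Section 4 draws the consequences for model selection, and Section 5 verifies the assumptions for two dose response models. Technical arguments are collected in Section 7.

## 2 Preliminaries

For fixed design points $x_1,\dots,x_n\in\mathcal X$, which may depend on $n$, we observe

$$
Y_i=\mu_n(x_i)+\epsilon_i,\qquad i=1,\dots,n .
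$$

The errors are i.i.d. with distribution function $F$, and $F(0)=\tau\in(0,1)$. A candidate model has the form

$$
g(x;\alpha,\theta)=\alpha+\eta(x;\theta),\qquad \alpha\in\mathbb R,\quad \theta\in\Theta\subset\mathbb R^{p-1}.
$$

The estimate $(\hat\alpha,\hat\theta)$ is a global minimizer of $\sum_i\rho_\tau(Y_i-g(x_i;\alpha,\theta))$, where $\rho_\tau(z)=z(\tau-1\{z<0\})$. Among several minimizers we take the one for which $(\theta,\alpha)$ is lexicographically smallest. The focus and its estimator are

$$
A=\frac1n\sum_{i=1}^n\mu_n(x_i),\qquad \hat A=\frac1n\sum_{i=1}^n g(x_i;\hat\alpha,\hat\theta).
$$

For equidistant midpoints of an interval, $A$ is the midpoint rule for the area under $\mu_n$, divided by the length of the interval.

Misspecification is local, that is

$$
\mu_n=\mu_0+n^{-1/2}e_n,\qquad \mu_0=g(\cdot\,;\alpha_0,\theta_0), \tag{2.1}
$$

where $\theta_0$ is an interior point of $\Theta$ and $e_n$ converges uniformly to a continuous function $e$. When several models are compared, each of them contains $\mu_0$.

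**Example 2.1** The Hill model is

$$
g(x;\beta)=\beta_4+\frac{\beta_1x^{\beta_3}}{\beta_2^{\beta_3}+x^{\beta_3}}, \tag{2.2}
$$

and $\beta_3=1$ gives the EMAX model. They have $p=4$ and $p=3$ parameters. A Hill curve with $\beta_3=1+\delta/\sqrt n$ satisfies (2.1) for both.

The first order tie can be read off from Section 4 of Behl et al. (2012). With i.i.d. errors their matrices satisfy $Q_S=f(0)V_S$, and the gradient of the focus is the column of $V_S$ that belongs to the intercept. Hence every submodel with a free intercept has limiting bias $0$ and limiting variance $\tau(1-\tau)/f(0)^2$.

## 3 Asymptotic properties

Dots denote derivatives with respect to $\theta$. We make the following assumptions.

**(A0)** $\Theta$ and the metric space $\mathcal X$ are compact. The empirical measure of the design converges weakly to a measure $\xi$.

**(A1)** $F$ has a density $f$, which is four times continuously differentiable near $0$, and $f(0)>0$. Moreover $E|\epsilon_1|^r<\infty$ for some $r>0$.

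**(A2)** $\eta$ is continuous. For $\theta$ near $\theta_0$, its derivatives in $\theta$ up to order three exist and are continuous in $(x,\theta)$.

**(A3)** The constant $1$ and the components of $\dot\eta(\cdot\,;\theta_0)$ are linearly independent in $L^2(\xi)$. For $\theta\ne\theta_0$ the function $\eta(\cdot\,;\theta)-\eta(\cdot\,;\theta_0)$ is not $\xi$-almost everywhere constant.

**(A4)** There is a $\nu>0$ such that, for every $\delta_0>0$ and all sufficiently large $n$,

$$
\Big|\frac1n\sum_{j=1}^n\exp\{\mathrm i\,u^t\dot\eta(x_j;\theta_0)\}\Big|\le1-n^{-1/4}\qquad\text{for }\delta_0\le|u|\le n^\nu .
$$

Assumption (A4) is a weak Cramér condition. Section 5 shows that it can hold with as few as six distinct doses.

The $p$ functions in (A3) span the *tangent space* $\mathcal T\subset L^2(\xi)$, and $P$ denotes the orthogonal projection onto it. We put $\sigma^2=\tau(1-\tau)$ and

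$$
s=\frac{\sigma}{f(0)},\quad \zeta=\frac{1-2\tau}{\sigma},\quad \gamma=\frac{\sigma f'(0)}{f(0)^2},\quad \kappa=-\frac{\sigma^2f''(0)}{f(0)^3},\quad \lambda=\frac{\|e-Pe\|^2_{L^2(\xi)}}{s^2}. \tag{3.1}
$$

### 3.1 Bias and variance to second order

**Theorem 3.1** *Assume (A0)–(A4), (2.1) and $p\ge3$. Then*

$$
E\hat A-A=\frac{s}{2n}\big\{(\zeta-\gamma)p-\gamma\lambda\big\}+o(n^{-1}), \tag{3.2}
$$

$$
\operatorname{Var}\hat A=\frac{s^2}{n}+\frac{s^2}{n^2}\Big\{\Big(\kappa-\frac53+\frac7{12}\zeta^2-3\zeta\gamma+\frac72\gamma^2\Big)p+(\kappa-1+\gamma^2)\lambda\Big\}+o(n^{-2}). \tag{3.3}
$$

**Proof.** *Step 1: notation and localization.* After rescaling the response we may assume $s=1$, that is $f(0)=\sigma$. We may also take $\theta_0=0$ and $\nu\le1/4$.

Let $d_i(\theta)$ be $\eta(x_i;\theta)-\mu_n(x_i)$ minus its average over $i$. We use the parameter $b=(a,\theta)$ with $a=n^{-1}\sum_i g(x_i;\alpha,\theta)-A$. Then

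$$
\Delta_i(b):=g(x_i;\alpha,\theta)-\mu_n(x_i)=a+d_i(\theta),\qquad \sum_id_i(\theta)=0,\qquad \hat a=\hat A-A .
$$

Put $m_i(\theta)=(1,\dot d_i(\theta)^t)^t$, $m_i=m_i(0)$ and $V_n=n^{-1}\sum_im_im_i^t$. The matrix $V_n$ is block diagonal and has a positive definite limit.

Write $d_i(0)=c_i-m_i^tb_n$ with $\sum_ic_im_i=0$. The first coordinate of $b_n$ is zero. Moreover $|b_n|+\max_i|c_i|=O(n^{-1/2})$ and $\lambda_n:=\sum_ic_i^2\to\lambda$, and

$$
\Delta_i(b)=c_i+m_i^t(b-b_n)+O(|\theta|^2). \tag{3.4}
$$

The residuals are $r_i(b)=\epsilon_i-\Delta_i(b)$ and the objective function is $R(b)=\sum_i\rho_\tau(r_i(b))$. Let $\psi_i(b)$ be $\tau$, $0$ or $\tau-1$ according as $r_i(b)$ is positive, zero or negative. Put

$$
\Gamma(b)=\sum_i\psi_i(b)m_i(\theta),\qquad \psi_i^0=\tau-1\{\epsilon_i<0\}.
$$

Let $L=n^\iota$ with a small $\iota>0$, and let $B=\{b:|b|_\infty\le Ln^{-1/2}\}$. We write $\tilde O(t)$ for a quantity bounded by $L^Ct$, where $C$ does not depend on $\iota$. Only finitely many such $C$ occur, so we can fix $\iota$ such that $\tilde O(n^{-c})=o(1)$ for all exponents $c>0$ that appear below. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

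In the Appendix we show that $E\hat a^4=O(1)$, and that there is an event $\Omega_n$, whose complement has negligible probability, on which the following statements hold.

- Uniformly in $b,b'\in2B$ and $0\le y\le n^{-1/2}$,

$$
\#\{i:|r_i(b)|\le y\}\le C(ny+L), \tag{3.5}
$$

$$
\Gamma(b')-\Gamma(b)=-n\sigma V_n(b'-b)+\tilde O\big(\sqrt{1+n|b'-b|}\big), \tag{3.6}
$$

$$
\sum_i\psi_i(b)\ddot d_i(\theta')=\tilde O(n^{1/2}),\quad \sum_i\psi_i(b)d_i(\theta)=\tilde O(1),\quad \sum_i\psi_i(b)d_i(\theta)^2=\tilde O(n^{-1/2}). \tag{3.7}
$$

- We have $\hat b\in\frac12B$, and every local minimizer $b$ of $R$ in the interior of $2B$ satisfies

$$
\Gamma(b)=\tilde O(1),\qquad b-\hat b=\tilde O(n^{-1}). \tag{3.8}
$$

- The Bahadur representation holds in the form

$$
\hat b=b^0+\tilde O(n^{-3/4}),\qquad b^0:=b_n+(n\sigma V_n)^{-1}\sum_i\psi_i^0m_i . \tag{3.9}
$$

By the Cauchy–Schwarz inequality, the complement of $\Omega_n$ contributes negligibly to $E\hat a$ and $E\hat a^2$.

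*Step 2: sharp points.* For a set $h$ of $p$ indices, let $M_h(\theta)$ be the matrix with rows $m_i(\theta)^t$, $i\in h$, and put

$$
\Pi_h(\theta)=\Big\{-\sum_{i\in h}u_im_i(\theta):\ \tau-1\le u_i\le\tau\Big\}.
$$

We call $b$ *sharp* if exactly $p$ residuals vanish, with index set $h$, and $\Pi_h(\theta)$ contains the ball of radius $n^{-1/4}$ around $\Gamma(b)$. This property depends only on $\theta$ and the sign vector $\psi=\psi(b)$. In particular it does not involve $a$. The same is true of

$$
D=\sum_id_i(\theta)^2,\qquad W=\frac1\sigma\sum_i\psi_id_i(\theta),\qquad Z=\frac1\sigma\sum_i\psi_i .
$$

Let $\mathcal R=\Omega_n\cap\{\hat b\text{ is sharp}\}$. Three further facts are proved in the Appendix.

- If $\phi$ is measurable and bounded on $B$ by a power of $n$, then up to a negligible term

$$
E[\phi(\hat b,\psi(\hat b));\mathcal R]=\sum_\psi\int_B\phi(b,\psi)\,1_{\rm sharp}(\theta,\psi)\,|\det M_h(\theta)|\,\pi_{\theta,\psi}(a)\,db . \tag{3.10}
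$$

  The sum is over all sign vectors with a zero set $h$ of size $p$, and

$$
\pi_{\theta,\psi}(a)=\prod_{\psi_i<0}F(a+d_i)\prod_{\psi_i>0}\{1-F(a+d_i)\}\prod_{i\in h}f(a+d_i).
$$

- We have $P(\mathcal R)=1-\tilde O(n^{-\nu/2})$. On $\mathcal R$, the first and second joint moments of $(D,W,Z)$, evaluated at $\hat b$, converge to those of independent variables with

$$
D\sim\lambda+\chi^2_{p-1},\quad W\sim\mathcal N(-\lambda,\lambda),\quad EZ=\frac{p\zeta}2,\quad \operatorname{Var}Z=\frac{p(4+\zeta^2)}{12}. \tag{3.11}
$$

- The rest of $\Omega_n$ does not contribute:

$$
E[n\hat a;\Omega_n\setminus\mathcal R]\to0,\qquad E[n(n\hat a^2-1);\Omega_n\setminus\mathcal R]\to0 . \tag{3.12}
$$

*Step 3: integration over $a$.* Define

$$
\Lambda=\tau\log F+(1-\tau)\log(1-F),\qquad \ell=\sigma\log\frac F{1-F},\qquad \chi=\log f-\Lambda .
$$

Since $F(y)=\tau+\sigma(y+\gamma y^2/2-\kappa y^3/6)+O(y^4)$, we have, up to additive constants,

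$$
\begin{aligned}
\Lambda(y)&=-\tfrac12y^2+k_3y^3+k_4y^4+O(|y|^5),\\
\ell(y)&=y+l_2y^2+l_3y^3+O(y^4),\\
\chi(y)&=\gamma y+\tfrac12(1-\kappa-\gamma^2)y^2+O(|y|^3),
\end{aligned}
$$

where

$$
k_3=\frac\zeta3-\frac\gamma2,\quad k_4=\frac\kappa6-\frac{\gamma^2}8+\frac{\zeta\gamma}2-\frac{1+\zeta^2}4,\quad l_2=\frac{\gamma-\zeta}2,\quad l_3=\frac{1+\zeta^2}3-\frac\kappa6-\frac{\zeta\gamma}2 .
$$

Consider a probability density on $|a|\le Ln^{-1/2}$ proportional to $\exp\{n\Lambda(a)+G(a)\}$, where $G'$, $G''$ and $G'''$ are $\tilde O(1)$. Write $G_1=G'(0)$ and $G_2=G''(0)$, and denote expectations by $\langle\cdot\rangle$. In terms of $u=\sqrt n\,a$ the exponent is, up to a constant,

$$
-\tfrac12u^2+n^{-1/2}(k_3u^3+G_1u)+n^{-1}(k_4u^4+\tfrac12G_2u^2)+\tilde O(n^{-3/2}).
$$

We expand the exponential and use the normal moments. The normal tails beyond $|u|=L$ are negligible, and we obtain

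$$
\begin{aligned}
\langle na\rangle&=3k_3+G_1+\tilde O(n^{-1/2}),\\
\langle n(na^2-1)\rangle&=12k_4+45k_3^2+12k_3G_1+G_1^2+G_2+\tilde O(n^{-1/2}).
\end{aligned} \tag{3.13}
$$

Now $\log\pi_{\theta,\psi}=n\Lambda+G$ with

$$
G(a)=\sum_i\{\Lambda(a+d_i)-\Lambda(a)\}-\frac1\sigma\sum_i\psi_i\,\ell(a+d_i)+\sum_{i\in h}\chi(a+d_i). \tag{3.14}
$$

In (3.10) we may restrict $(\theta,\psi)$ to satisfy the last two bounds in (3.7), because this does not change the left-hand side. On $B$ we have $\max_i|d_i|=\tilde O(n^{-1/2})$, and sharpness gives $|Z|\le p/\sigma$. Since $\sum_id_i=0$, Taylor's formula shows that $G'$, $G''$ and $G'''$ are $O(1+D+|W|+|Z|)=\tilde O(1)$. It also shows that, up to $\tilde O(n^{-1/2})$,

$$
G_1=3k_3D-Z-2l_2W+p\gamma,\qquad G_2=12k_4D-2l_2Z-6l_3W+p(1-\kappa-\gamma^2).
$$

We integrate over $a$ in (3.10) by means of (3.13), and then apply (3.10) in the opposite direction. Together with (3.12) this yields

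$$
nE\hat a\to3k_3+EG_1,\qquad n(n\operatorname{Var}\hat a-1)\to12k_4+36k_3^2+6k_3EG_1+\operatorname{Var}G_1+EG_2,
$$

where the moments on the right are computed from (3.11). Thus

$$
\begin{aligned}
EG_1&=3k_3(p-1+\lambda)+p(\gamma-\zeta/2)+2l_2\lambda,\\
\operatorname{Var}G_1&=18k_3^2(p-1)+p(4+\zeta^2)/12+4l_2^2\lambda,\\
EG_2&=12k_4(p-1+\lambda)-l_2\zeta p+6l_3\lambda+p(1-\kappa-\gamma^2).
\end{aligned}
$$

The first line gives (3.2). In the limit for the variance the constant terms cancel. The coefficient of $p$ is

$$
12k_4+36k_3^2+6k_3\Big(\gamma-\frac\zeta2\Big)-l_2\zeta+1-\kappa-\gamma^2+\frac{4+\zeta^2}{12}=\kappa-\frac53+\frac7{12}\zeta^2-3\zeta\gamma+\frac72\gamma^2,
$$

and the coefficient of $\lambda$ is

$$
12k_4+18k_3^2+12k_3l_2+4l_2^2+6l_3=\kappa-1+\gamma^2 .
$$

This proves (3.3). □

Assumption (A4) cannot simply be omitted. In a one-way layout with $p$ groups of equal odd size and $\tau=1/2$, the estimator $\hat A$ is the average of the group medians. For symmetric errors, the classical expansion for the median then gives $\kappa-2$ in place of $\kappa-5/3$.

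### 3.2 Averages over several models

Consider finitely many models $S$ with estimators $\hat A_S$, tangent spaces $\mathcal T_S$ and projections $P_S$. Let $H$ be a standard normal element of the finite dimensional space $\sum_S\mathcal T_S\subset L^2(\xi)$, and put

$$
\varrho_{SS'}=E\,\big\|(P_S-P_{S'})(H+e/s)\big\|_{L^1(\xi)} .
$$

This number is positive if and only if $\mathcal T_S\ne\mathcal T_{S'}$.

**Theorem 3.2** *If each model satisfies the assumptions of Theorem 3.1, then for fixed weights with $\sum_Sw_S=1$,*

$$
E\Big(\sum_Sw_S\hat A_S-A\Big)^2=\frac{s^2}n\Big\{1-\frac1{2\sigma\sqrt n}\sum_{S,S'}w_Sw_{S'}\varrho_{SS'}+o(n^{-1/2})\Big\}.
$$

The gain comes from averaging the Bahadur remainders, whose size for sample quantiles was determined by Kiefer (1967) and Duttweiler (1973). A related effect for smoothed sample quantiles is due to Reiss (1980) and Falk (1984). Here no bandwidth has to be chosen.

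**Proof.** Again let $s=1$. We have the identity

$$
\Big(\sum_Sw_S\hat a_S\Big)^2=\sum_Sw_S\hat a_S^2-\frac12\sum_{S,S'}w_Sw_{S'}(\hat a_S-\hat a_{S'})^2 .
$$

By Theorem 3.1 it therefore suffices to prove

$$
n^{3/2}E(\hat a_S-\hat a_{S'})^2\to\varrho_{SS'}/\sigma . \tag{3.15}
$$

The first coordinate of $b^0$ is $a^0=(n\sigma)^{-1}\sum_i\psi_i^0$ in every model. By (3.8), (3.9) and the first coordinate of (3.6), we have on $\Omega_n$

$$
n\sigma(\hat a-a^0)=\sum_i\psi_i(b^0)+\tilde O(n^{1/8}).
$$

Let $y_i$ and $y_i'$ be the values of $\Delta_i(b^0)$ in the models $S$ and $S'$. Outside an event of negligible probability,

$$
n\sigma(\hat a_S-\hat a_{S'})=X+\tilde O(n^{1/8}),\qquad X=\sum_i\big(1\{\epsilon_i<y_i'\}-1\{\epsilon_i<y_i\}\big).
$$

We condition on $\psi^0$, and may assume that $b^0\in B$ in both models. Then $y_i$ and $y_i'$ are fixed, the errors remain independent, and

$$
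P(\epsilon_i<y\mid\psi^0)=F(y)-\psi_i^0K(y),\qquad K(y)=\frac{\min(F(y),\tau)-\tau F(y)}{\sigma^2}.
$$

Put $q_i=F(y_i')-F(y_i)-\psi_i^0\{K(y_i')-K(y_i)\}$. The conditional mean of $X$ is $\sum_iq_i$. Its conditional variance is $\sum_i(|q_i|-q_i^2)$, and $|q_i|=\operatorname{sgn}(y_i'-y_i)\,q_i$.

The functions $K(y')-K(y)$ and $\operatorname{sgn}(y'-y)\{K(y')-K(y)\}$ are Lipschitz near the origin and vanish at the origin. Apply Hoeffding's inequality on a grid of mesh $n^{-2}$ in the two parameters. It shows that the sums involving $\psi_i^0$ are $\tilde O(1)$, uniformly in both parameters, except for a set of values $\psi^0$ of negligible probability. Since $\sum_iy_i=\sum_iy_i'=na^0$, it follows that

$$
E[X^2\mid\psi^0]=\sigma\sum_i|y_i-y_i'|+\tilde O(1).
$$

By (3.4), $\sqrt n(y_i-y_i')$ is, up to a uniform $o(1)$, a linear combination of finitely many fixed continuous functions evaluated at $x_i$. The coefficients are bounded in $L^2$. By the central limit theorem they converge in distribution to those of $(P_S-P_{S'})(H+e)$. Hence $n^{-1/2}EX^2\to\sigma\varrho_{SS'}$, which proves (3.15). □

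## 4 A second order FIC for the area under the curve

In this section $\tau=1/2$ and $f'(0)=0$. Then $\zeta=\gamma=0$, and Theorem 3.1 reduces to (1.1).

**Corollary 4.1** *Let two models satisfy the assumptions of Theorem 3.1, with $\mathcal T_S\subset\mathcal T_{S'}$ and $k=p_{S'}-p_S>0$. Put $\lambda_*=\lambda_S-\lambda_{S'}\ge0$. Then*

$$
\frac{n^2}{s^2}(\mathrm{MSE}_{S'}-\mathrm{MSE}_S)\to\Big(\kappa-\frac53\Big)k-(\kappa-1)\lambda_* .
$$

*In particular, if $1\le\kappa<5/3$, the larger model has the smaller MSE for all large $n$, whatever the function $e$, and also for $e_n=0$.*

Outside this range the ranking changes at $\lambda_*/k=(\kappa-5/3)/(\kappa-1)$. The following table lists four cases.

| Errors | $\kappa$ | The smaller model is better if |
|---|---|---|
| uniform | $0$ | $\lambda_*>5k/3$ |
| normal | $\pi/2$ | never |
| logistic | $2$ | $\lambda_*<k/3$ |
| Cauchy | $\pi^2/2$ | $\lambda_*<0.83\,k$ (rounded) |

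For uniform errors the usual trade-off is reversed. The smaller model wins only if it is sufficiently misspecified.

To obtain a criterion, suppose that one candidate is a full model with $q$ parameters, whose tangent space contains $e$ and all $\mathcal T_S$. Let $\hat g_S$ be the fitted curve in model $S$, and put

$$
T_S=s^{-2}\sum_i\{\hat g_S(x_i)-\hat g_{\rm full}(x_i)\}^2 .
$$

By (3.4), (3.9) and $E\hat a^4=O(1)$, we have $ET_S\to\lambda_S+q-p_S$. Consequently

$$
\mathrm{FIC}^{(2)}_S=(\kappa-1)T_S+\Big(2\kappa-\frac83\Big)p_S
$$

is asymptotically unbiased for the second order risk $(\kappa-5/3)p_S+(\kappa-1)\lambda_S$, up to a term that does not depend on $S$. Here $s$ and $\kappa$ are treated as known.

## 5 Application to dose response models

We return to Example 2.1 with $\mathcal X=[0,x_{\max}]$. The parameters $\beta_1,\beta_2,\beta_3$ range over compact intervals in $(0,\infty)$, and $\mu_0$ is an EMAX curve with interior parameter values.

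**Proposition 5.1** *Assumptions (A0) and (A2)–(A4) hold for the EMAX model and the Hill model in each of the following cases.*

*(i) The design is $x_i=(i-\frac12)x_{\max}/n$.*

*(ii) There are finitely many, and at least six, fixed doses, whose proportions have positive limits, and $\beta_2$ lies outside a Lebesgue null set that depends only on the doses.*

**Proof.** Assumptions (A0) and (A2) are clear. It suffices to check (A3) and (A4) for the Hill model, since they then hold for its submodel. The tangent space of the Hill model at $\beta_3=1$ is

$$
(\beta_2+x)^{-2}\operatorname{span}\{1,x,x^2,x\log x\}.
$$

By Rolle's theorem a nonzero element has at most three zeros in $[0,\infty)$. This gives the first part of (A3).

The derivative of (2.2) with respect to $t=\log x$ is $\beta_1\beta_3/\{4\cosh^2(\beta_3(t-\log\beta_2)/2)\}$. Equality of two different functions of this form leads to an exponential sum with at most two sign changes. By Descartes' rule it has at most two zeros. Hence the difference of two Hill curves with different $(\beta_1,\beta_2,\beta_3)$ takes each value at most three times, which completes (A3).

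For (A4), put $\varphi(x)=u_0+u^t\dot\eta(x;\theta_0)$ with $|u|\ge\delta_0$. One minus the modulus in (A4) equals

$$
\min_{|u_0|\le\pi}\ \frac2n\sum_j\sin^2\frac{\varphi(x_j)}2 . \tag{5.1}
$$

In case (i), let $I=[x_{\max}/2,x_{\max}]$. On $I$ we have $|\varphi'|\le C|u|$, and by linear independence the interval $\varphi(I)$ has length at least $c|u|$. Therefore

$$
\int_I\sin^2\frac{\varphi(x)}2\,dx\ge\frac1{C|u|}\int_{\varphi(I)}\sin^2\frac y2\,dy\ge c(\delta_0)>0 .
$$

The Riemann sum over $I$ has error $O((1+|u|)/n)$, so (A4) follows.

In case (ii), choose six doses and regard functions as vectors in $\mathbb R^6$. Let $Q$ be the projection onto the orthogonal complement of $\operatorname{span}\{1,x,x^2,x\log x\}$. The six functions $1,x,x^2,x^3,x\log x,x^2\log x$ are linearly independent on the doses. Indeed, the fourth derivative of a combination has at most one positive zero, unless the combination is a cubic polynomial. It follows that $Qz=Q(xz)=0$ forces $z$ to be linear in $x$. The further condition $Q(x^2z)=0$ then forces $z$ to be constant.

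For nonconstant $z\in\mathbb Z^6$, the quadratic polynomial $\beta_2\mapsto Q((\beta_2+x)^2z)$ therefore has a coefficient of norm at least $c>0$. In a bounded interval, its norm is below $|z|^{-14}$ only on a set of measure $O(|z|^{-7})$. These measures are summable over $\mathbb Z^6$. By the Borel–Cantelli lemma, for almost every $\beta_2$ all nonconstant $z\in\mathbb Z^6$ have distance at least $c(\beta_2)|z|^{-14}$ from the tangent space.

The vector $\varphi/(2\pi)$ lies in the tangent space and has distance at least $c|u|$ from the constant vectors. Its distance from $\mathbb Z^6$ is thus at least $c(1+|u|)^{-14}$. Hence (5.1) is at least $c(1+|u|)^{-28}$, and (A4) holds with $\nu=1/120$. □

Consider median regression in one of these designs, with the true Hill parameter $\beta_3=1+\delta/\sqrt n$. Let $\lambda$ be the noncentrality of the EMAX model, which is proportional to $\delta^2$. For normal errors,

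$$
\mathrm{MSE}_{\rm EMAX}-\mathrm{MSE}_{\rm Hill}=\frac{s^2}{n^2}\Big\{\frac53-\frac\pi2+\Big(\frac\pi2-1\Big)\lambda+o(1)\Big\}.
$$

The Hill model is therefore better even for $\delta=0$.

The average of the two estimators is better still, for every error distribution satisfying (A1). Let $v$ be a unit vector in $\mathcal T_{\rm Hill}$ orthogonal to $\mathcal T_{\rm EMAX}$, and let $N$ be standard normal. By Theorem 3.2 equal weights are optimal to this order, and the resulting MSE is

$$
\frac{s^2}n\Big\{1-\frac{E|N+\sqrt\lambda|\ \|v\|_{L^1(\xi)}}{2\sqrt n}+o(n^{-1/2})\Big\}.
$$

## 6 Discussion

Under our assumptions, the choice of a model for the AUC affects the MSE at the order $n^{-2}$, and the effect is described by $p$, $\lambda$ and the local shape of the error density. Averaging affects it at the larger order $n^{-3/2}$. The constant $5/3=2-1/3$ in (1.1) has a simple origin. The term $2$ is already present for the median of an odd sample. The term $1/3$ comes from the imbalance between the numbers of positive and negative residuals, whose limiting variance is $p/3$ by (3.11).

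All statements are asymptotic, and they concern fixed models and fixed weights. We have not derived the second order risk of the estimator selected by $\mathrm{FIC}^{(2)}$. Under heteroscedasticity the first order tie generally disappears, and the criterion of Behl et al. (2012) is again informative.

## 7 Appendix: Proof of technical results

### 7.1 Proof of (3.5)–(3.9)

The number $\hat a$ is a sample $\tau$-quantile of the $\epsilon_i-d_i(\hat\theta)$, and $|d_i|\le C$. If $|\hat a|>y+C$, then at least $n\min(\tau,1-\tau)$ errors exceed $y$ in modulus. Hence

$$
P(|\hat a|>y+C)\le2^n\big(y^{-r}E|\epsilon_1|^r\big)^{n\min(\tau,1-\tau)}
$$

for large $y$. This gives $E\hat a^4=O(1)$. It also confines all global minimizers to a compact set, up to negligible probability.

On this set $n^{-1}\{R(b)-R(0)\}$ is equicontinuous and has bounded summands. Its mean converges to

$$
\int\!\int_0^{a+d(x,\theta)}\{F(y)-\tau\}\,dy\,d\xi(x),
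$$

where $d(\cdot,\theta)$ is $\eta(\cdot\,;\theta)-\eta(\cdot\,;0)$ minus its $\xi$-mean. By (A1) and (A3) the limit is positive for $b\ne0$. Hoeffding's inequality on a finite net now places all global minimizers in any fixed neighbourhood $\mathcal U$ of $0$, up to negligible probability. We take $\mathcal U$ sufficiently small.

Apply Bernstein's inequality on a grid of mesh $n^{-2}$ and use a union bound. This gives (3.5) for all $b\in\mathcal U$. Moving $b$ to the nearest grid point can only change the signs of residuals of modulus at most $1/n$, and there are $O(L)$ of them. It therefore suffices to check the following three estimates at grid points, where they again follow from Bernstein's inequality.

First, $\Gamma(b)=E\Gamma(b)+O(\sqrt{nL})$ on $\mathcal U$, where $E\Gamma(b)=\sum_i\{\tau-F(\Delta_i(b))\}m_i(\theta)$.

Second, (3.6) holds. Indeed, the increment has variance $O(n|b'-b|)$, and on $2B$ the Jacobian of $E\Gamma$ is $-n\sigma V_n+\tilde O(n^{1/2})$.

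Third, for any fixed finite list of bounded deterministic weight vectors $w$, and for $b\in2B$,

$$
\sum_iw_i\psi_i(b)=\sum_iw_i\psi_i^0-\sigma\sum_iw_i\Delta_i(b)+\tilde O(n^{1/4}),\qquad \sum_iw_i\psi_i^0=\tilde O(n^{1/2}). \tag{7.1}
$$

Here we use that $\psi_i(b)-\psi_i^0$ has mean $-\sigma\Delta_i(b)+\tilde O(n^{-1})$ and variance $\tilde O(n^{-1/2})$.

As weights we take the entries of $\ddot d_i(0)$, the coordinates of $(m_i,\sqrt n\,c_i)$ and the pairwise products of these coordinates. Then (3.7) follows from (7.1), (3.4) and (A2).

At a local minimizer $b\in\mathcal U$ all directional derivatives are nonnegative. Hence $|\Gamma(b)|\le C\#\{i:r_i(b)=0\}=O(L)$. Since $|E\Gamma(b)|\ge cn|b|-C\sqrt n$ on $\mathcal U$, we obtain $|b|=O(\sqrt{L/n})$, and so $\hat b\in\frac12B$. The second part of (3.8) now follows from (3.6).

By (3.7) and (3.8), $\sum_i\psi_i(\hat b)m_i=\tilde O(1)$. Inserting this in (7.1) gives (3.9).

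For later use put $W^*=\sigma^{-1}\sum_ic_i\psi_i$ and $\bar b=(0,\theta)-b_n$. Expand $d_i(\theta)$ to second order. The same bounds show that, at $\hat b$ and on $\Omega_n$,

$$
\begin{aligned}
D&=\lambda_n+n\bar b^tV_n\bar b+\tilde O(n^{-1/2}),\\
W&=W^*+\tilde O(n^{-1/2})=\sigma^{-1}\sum_ic_i\psi_i^0-\lambda_n+\tilde O(n^{-1/4}).
\end{aligned} \tag{7.2}
$$

In view of (3.9), the variables $D1_{\Omega_n}$ and $W1_{\Omega_n}$ have bounded moments of every order.

### 7.2 Proof of (3.10)

Fix $h$ and condition on the errors outside $h$. The change of variables $\epsilon_i=\Delta_i(b)$, $i\in h$, has Jacobian $|\det M_h(\theta)|$. By the area formula, the right-hand side of (3.10) is therefore the expectation of $\sum\phi(b,\psi(b))$, where the sum runs over all sharp points $b\in B$.

At a sharp point the smallest singular value of $M_h$ is at least $cn^{-1/4}$, whereas $M_h$ varies by only $\tilde O(n^{-1/2})$ on $B$. The map $b\mapsto(\Delta_i(b))_{i\in h}$ is then injective on $B$. So there are at most $n^p$ sharp points, and the complement of $\Omega_n$ contributes negligibly.

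It remains to show that on $\Omega_n$ every sharp point $b\in B$ equals $\hat b$. We have $\Gamma(b)=O(1)$, so $v=\hat b-b=\tilde O(n^{-1})$ by (3.6) and (3.8). The support function of $\Pi_h(\theta)$ is $v\mapsto\sum_{i\in h}\rho_\tau(-m_i(\theta)^tv)$. By convexity of $\rho_\tau$, the first bound in (3.7) and sharpness,

$$
\begin{aligned}
0\ge R(\hat b)-R(b)&\ge\sum_{i\in h}\rho_\tau(-m_i(\theta)^tv)-\Gamma(b)^tv-\tilde O(n^{1/2})|v|^2\\
&\ge\{n^{-1/4}-\tilde O(n^{-1/2})\}|v| .
\end{aligned}
$$

Hence $v=0$.

### 7.3 Proof of (3.11)

Fix $h$ and $b\in B$. In (3.10), the sum over $\psi$ is $\prod_{i\in h}f(\Delta_i(b))$ times an expectation over independent signs $\psi_i$, $i\notin h$, with $P(\psi_i=\tau-1)=F(\Delta_i(b))$. Split $\Gamma=(\Gamma_1,\Gamma_2)$, where $\Gamma_1=\sigma Z$ takes values in the lattice $\mathbb L=\mathbb Z+(n-p)\tau$. Fix $\omega\in\mathbb R$ and put

$$
\varphi(u)=E\exp(\mathrm i\,u^t\Gamma+\mathrm i\,\omega W^*),\qquad \varphi_0=\exp(-\mathrm i\,\omega\lambda_n-\omega^2\lambda_n/2).
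$$

By (3.4) and $\sum_ic_im_i=0$,

$$
E\Gamma=-n\sigma V_n(b-b_n)+\tilde O(1),\quad \operatorname{Cov}\Gamma=n\sigma^2V_n+\tilde O(n^{1/2}),\quad \operatorname{Cov}(\Gamma,W^*)=\tilde O(1).
$$

The mean and variance of $W^*$ are $-\lambda_n$ and $\lambda_n$, up to $\tilde O(n^{-1/2})$. For $|u|\le Ln^{-1/2}$ it follows that

$$
\varphi(u)=\varphi_0\exp\{-\mathrm i\,n\sigma u^tV_n(b-b_n)-\tfrac12n\sigma^2u^tV_nu\}+\tilde O(n^{-1/2}).
$$

On the rest of the region $|u_1|\le\pi$, $|u_2|\le n^\nu$ we use

$$
|\varphi(u)|\le\exp\Big\{-c\sum_{i\notin h}\sin^2\frac{u^tm_i(\theta)+\omega c_i/\sigma}2\Big\}.
$$

If $|u_2|\le\delta_0$ with $\delta_0$ small, the sum is at least $cn|u|^2-C\ge cL^2-C$. Otherwise (A4) gives $n^{-1}\sum_i\sin^2(u^tm_i/2)\ge n^{-1/4}/2$. The arguments in the last display differ from $u^tm_i/2$ by $\tilde O(n^{\nu-1/2})=o(n^{-1/8})$, so the sum is at least $cn^{3/4}$. In both cases $\varphi(u)$ is negligible.

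Let $X_0\in\mathbb R^{p-1}$ be an independent random vector with a Schwartz density whose Fourier transform is supported in the unit ball. Let $\mathfrak n$ be the density of $\mathcal N(b_n,(nV_n)^{-1})$. By Fourier inversion, for bounded $j\in\mathbb L$ and bounded $y$, the measure $E[e^{\mathrm i\omega W^*};\Gamma_1=j,\ \Gamma_2+n^{-\nu}X_0\in dy]$ has the density

$$
\frac{\varphi_0\,\mathfrak n(b)}{n^p\sigma^p\det V_n}+\tilde O(n^{-(p+1)/2}).
$$

The probability that $|X_0|>n^{\nu/2}$ is negligible. For a convex set $\mathcal C$ in a fixed ball, the $n^{-\nu/2}$-neighbourhood of the boundary has volume $O(n^{-\nu/2})$. We bound the probability of this neighbourhood by the last display with $\omega=0$, and obtain

$$
E[e^{\mathrm i\omega W^*};\Gamma_1=j,\ \Gamma_2\in\mathcal C]=\frac{\varphi_0\,\mathfrak n(b)\operatorname{vol}(\mathcal C)}{n^p\sigma^p\det V_n}+O(n^{-(p+\nu)/2}). \tag{7.3}
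$$

Let $\mathcal B_p$ be the density of a sum of $p$ independent uniform variables on $[-\tau,1-\tau]$. All $m_i(\theta)$ have first coordinate one. The section of $\Pi_h(\theta)$ at first coordinate $j$ therefore has volume $|\det M_h|\,\mathcal B_p(j)$.

The sharp values of $\Gamma$ form a convex subset of $\Pi_h(\theta)$. A point of $\Pi_h(\theta)$ outside this subset has some coefficient $u_i$ within $n^{-1/4}\|M_h^{-1}\|$ of an endpoint. So the section loses a volume of at most $2p\,n^{-1/4}|\det M_h|\,\|M_h^{-1}\|=O(n^{-1/4})$.

We insert (7.3) in (3.10). We have $\prod_{i\in h}f(\Delta_i)=\sigma^p+\tilde O(n^{-1/2})$, and by the Cauchy–Binet formula

$$
\sum_h\det M_h(\theta)^2=n^p\{\det V_n+\tilde O(n^{-1/2})\}.
$$

For measurable $\phi$ with $|\phi|\le1$ this gives

$$
E[\phi(\hat b)e^{\mathrm i\omega W^*};\mathcal R,\ \sigma Z=j]=\mathcal B_p(j)\,\varphi_0\int\phi\,\mathfrak n\,db+\tilde O(n^{-\nu/2}). \tag{7.4}
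$$

The Fourier transform of $\mathcal B_p$ has zeros of order $p\ge3$ at the nonzero multiples of $2\pi$. Poisson summation yields the classical identities [see Schoenberg (1946)]

$$
\sum_{j\in\mathbb L}j^k\mathcal B_p(j)=\int y^k\mathcal B_p(y)\,dy,\qquad k=0,1,2 .
$$

For $k=0$, (7.4) gives $P(\mathcal R)=1-\tilde O(n^{-\nu/2})$. For $k=1,2$ it gives the moments of $Z$, since $\sigma^{-2}=4+\zeta^2$.

Under $\mathfrak n$ the variable $n\bar b^tV_n\bar b$ has a $\chi^2_{p-1}$ distribution. Consider any subsequence along which $n\tau$ converges modulo one. By (7.2) and (7.4), $(D,W,Z)$ converges along it to a vector with independent components that satisfy (3.11). The moment bounds after (7.2) complete the proof.

### 7.4 Proof of (3.12)

Let $t_n=L^C/n$ bound the distance in (3.8). For $b\in B$, let $b+U$ be the minimizer of $R$ over the cube $\{b':|b'-b|_\infty\le2t_n\}$, with ties broken as in Section 2.

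On $\Omega_n$ we have $|U|_\infty\le t_n$ if and only if $|\hat b-b|_\infty\le t_n$, and in that case $b+U=\hat b$. Indeed, if $|U|_\infty\le t_n$, then $b+U$ is a local minimizer of $R$, so the cube contains $\hat b$ by (3.8). The converse is clear.

Choose $y_n=C't_n$ larger than twice the variation of every $\Delta_i$ on the cube. Let $z_i$ be the residual $r_i(b)$ truncated to $[-y_n,y_n]$. For $|v|_\infty\le2t_n$, both $R(b+v)-R(b)$ and $\psi(b+v)$ are functions of $(\theta,z,v)$ that do not involve $a$. Hence $U$ is a function of $(\theta,z)$. So is the indicator $J$ of the event that $|U|_\infty\le t_n$, that $b+U$ is not sharp, and that

$$
\Big|\sum_i\psi_i(b)\Big|+\Big|\sum_i\psi_i(b)d_i(\theta)\Big|+\#\{i:|z_i|<y_n\}\le L^{C''}. \tag{7.5}
$$

By (3.5)–(3.8) we can choose $C''$ such that, on $\Omega_n$, condition (7.5) holds whenever $|\hat b-b|_\infty\le t_n$. For $\phi(a)=1$, $na$ or $n(na^2-1)$ we therefore have, up to a negligible term,

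$$
E[\phi(\hat a);\Omega_n\setminus\mathcal R]=(2t_n)^{-p}\int_BE[\phi(a+U_1)J]\,db . \tag{7.6}
$$

As dominating measure for each $z_i$ take Lebesgue measure together with unit masses at $\pm y_n$. The density of $z$ is then

$$
\prod_{z_i=-y_n}F(a+d_i-y_n)\prod_{z_i=y_n}\{1-F(a+d_i+y_n)\}\prod_{|z_i|<y_n}f(a+d_i+z_i).
$$

Write its logarithm as $n\Lambda(a)+G(a)$. The function $G$ differs from the first two sums in (3.14) by a function whose first three derivatives are $O(ny_n+\#\{i:|z_i|<y_n\})$. If $J=1$, then (7.5) shows that $G'$, $G''$ and $G'''$ are $\tilde O(1)$.

Now integrate over $a$ in (7.6), with $(\theta,z)$ fixed. By (3.13) and $U_1=\tilde O(n^{-1})$,

$$
\langle n(a+U_1)\rangle=\tilde O(1),\qquad \langle n\{n(a+U_1)^2-1\}\rangle=\tilde O(1).
$$

Compare this with (7.6) for $\phi=1$. Up to negligible terms, both expectations in (3.12) are $\tilde O(1)\,P(\Omega_n\setminus\mathcal R)$. By Section 7.3 this is $\tilde O(n^{-\nu/2})=o(1)$. □
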